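# Coherent Uninterpreted Programs on Random Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent programs, introduced by Mathur, Madhusudan and Viswanathan, are uninterpreted programs that follow a single-pass discipline and have a decidable verification problem. We ask how much computing power this discipline costs on a large finite data model whose function tables and initial variable values are uniformly random. We answer this for every finite nonempty signature of function symbols. If some symbol has arity at least two, every program agrees with a coherent one with probability tending to 1. On almost all models, coherent programs then capture LOGSPACE and coherent recursive programs capture PTIME. The other two cases concern non-recursive programs. With two or more symbols, all unary, every program can be matched up to error $\varepsilon$, and the number of variables needed is $\Theta(\log(1/\varepsilon))$ in the worst case. With one unary symbol, some program cannot be matched with error below $1/2$. Finally, deciding whether a non-recursive coherent program is correct on *almost all* models is possible in this last case and impossible in the other two.

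## 1 Introduction

A restriction that makes verification decidable usually limits what programs can compute. For programs over uninterpreted functions, the main restriction of this kind is *coherence* [17]. A coherent program may not recompute a term that it has dropped, and may not assume an equality after dropping a superterm of either side. Its correctness on all data models is decidable [17, 8]. The standard examples make one pass over a list or a tree.

In this paper we ask what coherence costs on a *typical* data model. Given an arbitrary program, is there a coherent one that behaves in the same way on almost all models of size $n$? One might expect not. Random functions have no laws to exploit, and coherent programs are bisimilar to finite-state systems [8].

Our main contribution is that coherence costs nothing as soon as one function has two arguments. Coherence forbids returning to a *term*, but a finite model gives each *element* many terms. A program can keep a fingerprint of an element and, whenever it needs that element, search a stream of new terms for the same fingerprint. We build the fingerprints and the stream coherently out of the model's own operation.

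The second contribution concerns unary functions, which model pointer fields. Here some elements have only one term, and cannot be recovered once dropped. With two or more functions we find the resulting trade-off between variables and error, up to a constant factor. With one function we prove a convergence law for coherent programs that general programs violate.

The third contribution concerns verification. Ordinary verification asks whether the probability of failure is $0$ for every $n$. *Almost-sure verification* asks whether it tends to $0$. For relational first-order logic, the first question is undecidable and the second is decidable [7]. For coherent programs the situation is reversed, except when the signature is one unary function.

In summary:

- With a function of arity at least two, we translate every program, recursive or not, into a coherent one with vanishing error.
- With two or more functions, all unary, we show that $\Theta(\log(1/\varepsilon))$ variables suffice, and can be necessary, for a non-recursive translation with error $\varepsilon$.
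- With one unary function, we show that failure probabilities of non-recursive coherent programs have computable limits.
- We determine the signatures for which almost-sure verification of non-recursive coherent programs is decidable.

Section 2 defines the problems and lists the results. Sections 3 and 4 give the translations and the lower bound. Section 5 proves undecidability, and Section 6 treats one unary function. Sections 7 and 8 discuss related work and open questions. The longer proofs of lemmas are in the appendices.

## 2 The Simulation Problem and Summary of Results

A *signature* is a finite nonempty set of function symbols of positive arity. It is *polyadic* if some symbol has arity at least two. It is *branching* if it has at least two symbols, all unary, and *linear* if it consists of one unary symbol. The signature is fixed in each result. As in the normal form of [17], there are no relation symbols.

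### 2.1 Programs and Executions

Programs over a finite set $V$ of variables are given by

$$P ::= \mathbf{skip}\mid x:=y\mid x:=h(\vec z)\mid \mathbf{assume}(c)\mid P;P\mid \mathbf{if}\ c\ \mathbf{then}\ P\ \mathbf{else}\ P\mid \mathbf{while}\ c\ P,$$

where $c$ is $x=y$ or $x\ne y$. *Recursive* programs also have methods, which receive all variables by value and return a tuple of variables [17, Section 6]. Programs are non-recursive unless we say otherwise.

An *execution* is the word of assignments and assumes along an entry-to-exit path of the program, whether or not the path is feasible. A variable $x$ initially holds the constant $\hat x$, and assignments build terms. For a prefix $\sigma$ of an execution, $\mathrm{Terms}(\sigma)$ is the set of terms held at any time during $\sigma$. The congruence generated by the equality assumes of $\sigma$ is written $\cong_\sigma$.

**Definition 1 (Coherence [17]).** An execution is *coherent* if the following hold after every prefix $\sigma$.

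- *Memoizing.* If the next step applies a function, and the result is $\cong_\sigma$-congruent to a term in $\mathrm{Terms}(\sigma)$, then some variable already holds a term congruent to the result.
- *Early assumes.* Suppose the next step is $\mathbf{assume}(x=y)$, and $\theta\in\mathrm{Terms}(\sigma)$ is congruent to a superterm of a term congruent to the one in $x$ or $y$. Then some variable holds a term congruent to $\theta$.

A program is coherent if all its executions are.

### 2.2 Random Data Models

A *data model* interprets the function symbols and the constants $\hat x$. A program has one run on each model. The run terminates, diverges, or blocks at a false assume.

The random model $\mathcal M_n$ has universe $[n]=\{1,\dots,n\}$, and all its table entries and initial values are independent and uniform. We write *whp* for "with probability tending to 1 as $n\to\infty$".

**Definition 2 (Agreement).** Let $P$ have variables $V$, and let $P'$ have variables $V'\supseteq V$. The programs *agree* on a model if neither terminates, or both terminate with the same values in $V$. The probability that they disagree on $\mathcal M_n$ is $\mathrm{err}_n(P,P')$.

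The additional variables start with random values, like all others. We call these values *seeds*. Our upper bounds use them and our lower bounds allow them.

A *postcondition* $\varphi$ is a Boolean combination of equalities between variables. Let $\mathrm{fail}_n(P,\varphi)$ be the probability that $P$ terminates on $\mathcal M_n$ with $\varphi$ false, and let $\mathrm{halt}_n(P)=\mathrm{fail}_n(P,\bot)$. A terminating run uses finitely many table entries, so $P$ is correct on all models exactly when $\mathrm{fail}_n(P,\varphi)=0$ for all $n$.

**Definition 3 (Almost-sure verification).** Given $P$ and $\varphi$, decide whether $\mathrm{fail}_n(P,\varphi)\to0$.

We use two standard tools. The first concerns the *orbit* $v,f(v),f^2(v),\dots$ of a point under a map $f$. Write $\rho$ for its number of elements and $\lambda$ for the length of its cycle.

**Lemma 1.** For a uniform map on $[n]$ and a uniform starting point, $\mathbb E\rho\le3\sqrt n$ and $\Pr[\lambda\le x]\le3x/\sqrt n$. Hence $n^{0.49}\le\lambda\le\rho\le n^{0.51}$ whp. For independent copies $\lambda,\lambda'$ and an integer $D\ge1$, we have $\Pr[\gcd(\lambda,\lambda')>D]\le1/D$.

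*Proof.* Summing $\Pr[\rho\ge m]=\prod_{i<m}(1-i/n)\le e^{-(m-1)^2/2n}$ bounds $\mathbb E\rho$. For $1\le j\le m$ we have $\Pr[\rho=m,\lambda=j]=\Pr[\rho\ge m]/n$. So $\Pr[\lambda=j]\le\mathbb E\rho/n$, and given $\rho$, the length $\lambda$ is uniform on $[\rho]$. Thus $\Pr[d\mid\lambda]\le1/d$, and $\sum_{d>D}d^{-2}\le1/D$. ∎

The second tool is counting. A *counter of size $m$* is a cyclically ordered set of $m$ values, or tuples of values, on which a program can produce zero, take successors, copy and compare. By the usual simulation, finitely many counter variables can run any fixed deterministic Turing machine in space $O(\log m)$, for large $m$. For an unrestricted program, an orbit is a counter of size $\rho$. Its last element is the one whose image has already occurred, and this is tested by replaying the orbit.

### 2.3 Main Results

We first show that one non-unary function removes the cost of coherence.

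**Result #1:** *Over a polyadic signature, every program $P$ has a coherent translation $P'$ with $\mathrm{err}_n(P,P')\to0$. The same holds for recursive programs.* (Theorem 4.)

**Result #2:** *Over a polyadic signature, on almost all models, coherent programs capture LOGSPACE and coherent recursive programs capture PTIME.* (Corollary 5.)

With several unary functions, the cost is small but positive.

**Result #3:** *Over a branching signature, every program with $k$ variables has a coherent translation with $\limsup_n\mathrm{err}_n\le\varepsilon$ and $O(k+\log(1/\varepsilon))$ variables. One fixed program requires $\Omega(\log(1/\varepsilon))$ variables.* (Theorems 9 and 10.)

The remaining results classify almost-sure verification.

**Result #4:** *Over a polyadic or branching signature, almost-sure verification of coherent programs is undecidable, and failure probabilities need not converge. In the polyadic case the problem is $\Pi^0_3$-complete.* (Theorem 11.)

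**Result #5:** *Over the linear signature, the failure probability of a coherent program has a computable limit, and it is decidable whether the limit is $0$. Some program has $\limsup_n\mathrm{err}_n\ge1/2$ against every coherent program.* (Theorem 15 and Corollary 16.)

## 3 Coherent Simulation over Polyadic Signatures

Coherence must hold on all executions, including infeasible ones. We therefore begin with a sufficient condition that does not depend on the outcomes of tests.

### 3.1 Strict Executions

**Definition 4.** An execution is *strict* if

- (S1) every function application produces a term not computed before, and
- (S2) no side of an equality assume is an argument of a function application, earlier or later.

**Lemma 2.** Strict executions are coherent.

*Proof.* Fix a prefix $\sigma$ and put $T=\mathrm{Terms}(\sigma)$. Let $B\subseteq T$ consist of the terms that are never arguments in the whole execution. All assumed equalities relate members of $B$, and no proper subterm of a term in $T$ belongs to $B$. So an assumed equality can rewrite a term of $T$ only at its root. The $\cong_\sigma$-class of a term in $T\setminus B$ is therefore a singleton, and the class of a term in $B$ lies within $B$.

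By (S1), a newly computed term is outside $T$, so it is congruent to no term of $T$. This gives memoizing.

Now let the next step be an equality assume, and let $x$ be either of its variables. Suppose $\theta\in T$ is congruent to a superterm $\theta_2$ of some $\theta_1$ that is congruent to the term in $x$. Then $\theta_1\in B$ and $\theta_2\in T$, so $\theta_1=\theta_2$. Hence $x$ itself holds a term congruent to $\theta$. ∎

The proof applies unchanged to recursive programs.

### 3.2 Simulating Arbitrary Programs

Let $F$ have arity at least two, and write $x\circ y$ for $F(x,y,\dots,y)$. In $\mathcal M_n$ this is a uniform binary operation. We use nine seeds $a_i,b_i,p_i$ for $i=1,2,3$. The variables $a_i$ and $b_i$ are never assigned.

The *stamp* of an element $v$ is $(v\circ a_1,v\circ a_2,v\circ a_3)$. The simulation compares stamps in place of elements. To produce new terms it runs three orbits side by side. One orbit has only about $\sqrt n$ elements, but three have a joint period of about $n^{3/2}$, which is enough to cover the universe. Define the terms

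$$\pi_i^0=\hat p_i,\qquad \pi_i^{t}=\pi_i^{t-1}\circ\hat b_i,\qquad \omega^t=(\pi_1^t\circ\pi_2^t)\circ\pi_3^t\qquad(t\ge1).$$

Call a finite model *good* if distinct elements have distinct stamps, and every element is the value of infinitely many $\omega^t$.

**Lemma 3.** $\mathcal M_n$ is good with probability $1-O(n^{-0.01})$.

The proof is in Appendix A.

**The translation.** Give every $x\in V$ three stamp variables $x^1,x^2,x^3$. Add scratch variables $d^1,d^2,d^3,e,e'$, and variables $u_1,u_2,\dots$ up to the largest arity. We use four macros.

- $\mathrm{Stamp}(y,x)$ performs $x^j:=y\circ a_j$ for $j=1,2,3$.
- $\mathrm{Next}(u)$ performs $p_i:=p_i\circ b_i$ for $i=1,2,3$, and then $u:=p_1\circ p_2;\ u:=u\circ p_3;\ \mathrm{Stamp}(u,d)$.
- $\mathrm{Cmp}(x,y)$ copies into $(e,e')$ the first pair $(x^j,y^j)$ with different values, or $(x^3,y^3)$ if there is none. It consists of two nested conditionals.
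- $\mathrm{Find}(u,z)$ runs $\mathrm{Next}(u);\mathrm{Cmp}(d,z)$ once, and then repeats it while $e\ne e'$.

The program $P'$ begins with $\mathrm{Stamp}(x,x)$ for every $x\in V$. It continues with $P$, changed as follows.

- A copy $x:=y$ also copies the three stamp variables.
- An assignment $x:=h(z_1,\dots,z_m)$ becomes
$$\mathrm{Find}(u_1,z_1);\ \dots;\ \mathrm{Find}(u_m,z_m);\ x:=h(u_1,\dots,u_m);\ \mathrm{Stamp}(x,x).$$
- A condition on $x,y$ becomes the same condition on $e,e'$, with $\mathrm{Cmp}(x,y)$ run before each evaluation.

If $P$ is recursive, each method also returns $p_1,p_2,p_3$ and the stamps of its outputs, and the caller stores them accordingly. The $p_i$ thus behave as global variables. A new main method computes the initial stamps and then runs a copy of the translated main body.

**Theorem 4.** Over a polyadic signature, let $P$ be a program, possibly recursive. Then $P'$ is coherent, has $4|V|+O(1)$ variables, and agrees with $P$ on every good model. In particular, $\mathrm{err}_n(P,P')=O(n^{-0.01})$.

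*Proof.* In any execution of $P'$, feasible or not, function applications produce terms of five kinds:

1. $\pi_i^t$, in the $t$-th call of Next;
2. $\pi_1^t\circ\pi_2^t$, in that call;
3. $\omega^t$, in that call;
4. $h(\omega^{t_1},\dots,\omega^{t_m})$, where each index $t$ is used by at most one such step, because every Find calls Next;
5. $\theta\circ\hat a_j$, at most once for each $j$ and each $\theta$ that has kind 3 or 4 or is $\hat x$ with $x\in V$.

The last argument of a term determines its kind, and no term is repeated within a kind. This gives (S1). Only terms of kind 5 are tested, and they are never arguments. This gives (S2), so $P'$ is coherent by Lemma 2.

On a good model, each $x\in V$ has the same value as at the corresponding point of the run of $P$, and $(x^1,x^2,x^3)$ is its stamp. This invariant is preserved because every $\mathrm{Find}(u,z)$ terminates with $u$ equal to $z$. So the two runs take the same branches and have the same outcome. ∎

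Goodness depends only on $F$ and the nine seeds. The other functions and the inputs of $P$ may be chosen adversarially. On a good model each Find takes at most $n^3$ rounds.

### 3.3 Capturing Complexity Classes

Let $Q$ be an isomorphism-closed class of finite data models with constants for $V$. A program with variables $V'\supseteq V$ *almost surely recognizes* $Q$ if, whp, it terminates exactly when $\mathcal M_n$ (without the seeds) belongs to $Q$.

**Corollary 5.** Over a polyadic signature, some coherent program almost surely recognizes $Q$ if and only if $\Pr[\mathcal M_n\in Q\mathbin\triangle Q']\to0$ for some isomorphism-closed $Q'$ in LOGSPACE. The same holds for coherent recursive programs and PTIME.

*Proof.* For an unrestricted program, the values of the triples $(\pi_1^t,\pi_2^t,\pi_3^t)$, up to their first repetition, form a counter. On a good model it has size at least $n$. Using it, the program can number the elements by their first occurrence among the $\omega^t$, and read the tables in that numbering. It can therefore run a logspace machine for $Q'$. With recursion it can run a deterministic logspace machine with an auxiliary pushdown store, and these machines accept exactly PTIME [6]. Now apply Theorem 4.

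Conversely, termination of a fixed program on a given finite model is in LOGSPACE. With recursion it is in PTIME, by tabulating the results of calls. Put a model in $Q'$ if the program terminates for more than half of the polynomially many choices of seeds. Then $\Pr[\mathcal M_n\in Q\mathbin\triangle Q']$ is at most twice the program's error. ∎

## 4 Coherent Simulation over Branching Signatures

Let the signature consist of $r\ge2$ unary symbols, including $f$ and $g$. The model is now a random digraph of out-degree $r$. We use the following known result; see [9] and [1, Section 1 and Theorem 1.1].

**Fact.** Let $\nu_r$ be the positive root of $1-\nu=e^{-r\nu}$. Whp this digraph has a strongly connected component $S$ of size $(\nu_r+o(1))n$ that is reachable from every vertex, and all finite distances are at most $C_r\log n$. The constant $C_r$ depends only on $r$.

Since $S$ is reachable from every vertex, it is closed under all the functions. Also $\nu_r>0.79$, so $1-\nu_r<e^{-0.79r}<1/(2r)$. We call $S$ the *core*. The *fringe* consists of the elements outside $S$ that are reachable from the initial values of $V$. The simulation will regenerate core elements when it needs them, and store the fringe in variables.

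Explore the fringe breadth first. The *draws* of this search are the $k=|V|$ initial values, followed by the $r$ images of each new fringe element.

**Lemma 6.** Fix $K\ge k$. The fringe has more than $K$ elements with probability at most $e^{-K/36}+o(1)$. Whp no two of the first $k+rK$ draws are equal. Whp the $f$-cycle reached from a given seed lies in $S$.

The proofs of Lemmas 6 and 8 are in Appendix B.

### 4.1 Programs Built from Blocks

Divide the variables into *live*, *dead* and *output* variables. Functions are applied only to live variables. Dead variables may be tested freely, and output variables only store results. Reserve one live variable $w$. The *blocks* are as follows.

- *Split:* $y_1:=h_1(x);\dots;y_j:=h_j(x);\ x:=h_0(x)$, for $j\ge0$, distinct live variables and distinct symbols. The split $x:=g(w);\ w:=f(w)$ is called $\mathrm{Refill}(x)$.
- *Swap:* exchange two live variables, through a scratch variable used for nothing else.
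- $\mathrm{Kill}(x,a)$: $a:=x;\ \mathrm{Refill}(x)$, for live $x\ne w$ and dead $a$.
- $\mathrm{Probe}(x,a)$: if $x=a$ then $\mathrm{Refill}(x)$, for live $x\neq w$ and dead $a$. Both branches record the outcome in a dead variable.
- *Copy:* from a dead variable to a dead variable, or from any variable to an output variable.

A *block program* combines blocks using conditionals, loops and assumes on dead variables. The variables of $V$ are output variables. At the very start, each is copied to a live variable of its own.

**Lemma 7.** Block programs are coherent.

*Proof.* Every block preserves the following invariant. The live variables hold distinct terms, none of which has yet been an argument, been held by a dead variable, or been a side of an equality assume.

Functions are applied only in splits, to such a term, so (S1) holds. A side of an equality assume is either an initial constant of a dead variable or a term removed from a live variable by Kill or Probe. It has not been an argument and never becomes live again, so (S2) holds. Apply Lemma 2. ∎

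We may now use arbitrary finite control. Truth values and tags are the initial values of unassigned dead variables $\tau_0,\dots,\tau_K$, which are distinct whp.

### 4.2 Simulating Arbitrary Programs

A pointer travelling round a cycle meets the same elements repeatedly, under new terms each time. The difficulty is to know that the pointer has reached its cycle, since the usual two-pointer test recomputes terms. We instead wait for a coincidence that is likely to happen, and very unlikely to happen soon.

For an integer $D\ge1$ put $J=D^5$. The *clock* is the following loop, in which $p,q,q',y$ are live and $a$ is dead.

```
repeat
    p := f(p);   q := f(q);
    y := f(q');  q' := g(q');
    y := f(y);            (written J-1 times)
    Kill(y, a);  Probe(q, a)
until the probe succeeds
```

Round $t$ tests whether $f^t(\hat q)=f^J(g^{t-1}(\hat q'))$.

**Lemma 8.** Whp the clock does not stop within $n^{2/3}$ rounds. It eventually stops with probability at least $1-8/D-o(1)$.

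**Theorem 9.** Over a branching signature, let $P$ have $k$ variables, and let $0<\varepsilon<1$ be rational. One can construct a coherent $P'$ with $O(k+\log(1/\varepsilon))$ variables such that $\limsup_n\mathrm{err}_n(P,P')\le\varepsilon$. Moreover, the probability that $P'$ terminates and disagrees with $P$ tends to $0$.

*Proof.* Take $D=\lceil16/\varepsilon\rceil$ and $K=k+\lceil36\ln(2/\varepsilon)\rceil$. We describe a block program, ignoring events of probability $o(1)$.

*Reaching a cycle.* Run the clock. If it stops, $p$ has advanced more than $n^{2/3}$ times. By Lemmas 1 and 6, it then lies on an $f$-cycle $Z\subseteq S$ with $n^{0.49}\le|Z|\le n^{0.51}$.

*Counting.* The *name* of $z\in Z$ is $(g(z),g(f(z)))$. For distinct $z,z'\in Z$, the two-element sets $\{z,z'\}$ and $\{f(z),f(z')\}$ differ. Since $g$ is independent of $f$ and $\hat p$, the two names coincide with probability $n^{-2}$. So all names are distinct whp.

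A *tick* is the split $y:=g(p);\ p:=f(p)$. A *reading* is a tick followed by a Kill of $y$. Given the name of $z$ in dead variables, we *seek* it by taking readings, at least two, until the last two equal that name. At that point $p=f^2(z)$, and one more reading completes the name of $f(z)$. Names therefore form a counter of size $|Z|$. Its zero is the name given by the first two readings, say the name of $z_0$. Hence we can run machines in space $O(\log n)$.

*Regenerating the core.* Seeking zero and then ticking gives a live term with value $\beta=g(f^2(z_0))\in S$. Move it to a live variable that the counter does not use. We can then apply to it any word of function symbols written on the simulated work tape. By the Fact, the words of length at most $3C_r\log|Z|$ take $\beta$ to exactly the elements of $S$.

We can thus enumerate $S$ into a dead variable, as often as we like. We can also apply a symbol $h$ to a core element $v$ held in a dead variable. Search for a word that takes $\beta$ to $v$, follow that word from a new term for $\beta$, apply $h$, and Kill the result.

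*Storing the fringe.* The *code* of $v\in S$ is $(\tau_0,v)$. The code of the $i$-th fringe element is $(\tau_i,\tau_i)$. Use one live *slot* for each input, and one for each pair $(i,h)$ with $1\le i\le K$ and $h$ a symbol. Each slot has two dead variables for its code.

Process the slots in breadth-first order, skipping $(i,h)$ if fewer than $i$ fringe elements have been found. Probe the slot against the elements of $S$ in turn. If a probe succeeds, stop and record the core code. Otherwise the slot holds a fringe element, which is new by Lemma 6; say it is the $i$-th. If $i>K$, block. If $i\le K$, record its code, copy it to an output variable $o_i$, and put its images in the slots $(i,h)$ by a split and a swap.

*Running $P$.* Simulate $P$ on codes. Copies and comparisons act on dead variables. A symbol $h$ is applied to a core element as above, and to the $i$-th fringe element by reading the code of slot $(i,h)$. When $P$ terminates, decode the results into $V$, using the $o_i$ for fringe elements.

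The program is coherent by Lemma 7. It has $O(K)$ variables, since $J$ affects only its length. Outside an event of probability $o(1)$, it stays in the clock forever, blocks on a large fringe, or agrees with $P$. The first two cases have total probability at most $8/D+e^{-K/36}+o(1)\le\varepsilon+o(1)$, and $P'$ terminates in neither. ∎

### 4.3 A Matching Lower Bound

Call an element *even* or *odd* according to the size of its $f$-orbit. Put $c_i=g^i(\hat x)$. Let $\mathrm{Mid}$ be a program that finds the least $N$ for which $f(c_N)$ is odd, and terminates with $x=c_{\lfloor N/2\rfloor}$. This is the familiar search for the middle of a list with a fast and a slow pointer.

**Theorem 10.** Over a branching signature with $r$ symbols, every coherent $P'$ with $k$ variables in total satisfies
$$\liminf_n\mathrm{err}_n(\mathrm{Mid},P')\ge(4e^r)^{-(4k+1)}.$$

*Proof.* Put $m=2k$. Let $E$ be the event that $c_0,\dots,c_{2m}$ are distinct, and that no initial value or table entry lies among them except $\hat x$ and $g(c_0),\dots,g(c_{2m-1})$. Then
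$$\Pr[E]=(1+o(1))\left(1-\tfrac{2m+1}{n}\right)^{rn-2m+k-1}\longrightarrow e^{-r(2m+1)}.$$

Condition on $E$ and on these $c_i$. All remaining entries and initial values are independent and uniform on $U=[n]\setminus\{c_0,\dots,c_{2m}\}$. For $j\le 2m$, the only term with value $c_j$ is $g^j(\hat x)$.

Whp each parity occurs on at least a quarter of $U$. Indeed, $f$ is a uniform map on $U$. Its image has at least $0.6|U|$ elements whp, by the bounded differences inequality. Its expected number of cyclic points is $|U|\Pr[\rho=\lambda]=\mathbb E\rho=O(\sqrt n)$. So whp the set $Y$ of non-cyclic image points has size at least $|U|/2$. Each $y\in Y$ has a preimage of the opposite parity, and different $y$ have different preimages. Each parity therefore occurs at least $|Y|/2$ times.

Consequently, with probability at least $4^{-m}-o(1)$, both parities are this frequent and $f(c_0),\dots,f(c_{m-1})$ are all even. Fix such a choice of everything except the entries $\xi_i=f(c_i)$ for $m\le i\le2m$.

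The run of $P'$ does not depend on the $\xi_i$ until it first computes $g^m(\hat x)$. If it does compute this term, let $H$ be the set of values in its variables immediately afterwards. If it never does, let $H$ consist of the final value of $x$, if there is one. In both cases $H$ is independent of the $\xi_i$, and $|H|\le k$. Choose $j$ with $k\le j\le m$ and $c_j\notin H$.

Then $P'$ cannot terminate with $x=c_j$. This is clear in the second case. In the first, consider the earliest later step that gives a variable the value $c_j$. It applies a function and produces $g^j(\hat x)$, which has been computed before. By memoizing, some variable holds a congruent term just before this step. That term has value $c_j$, a contradiction.

With probability at least $4^{-(m+1)}$, the entries $\xi_m,\dots,\xi_{2j-1}$ are even and $\xi_{2j}$ is odd. In that event $\mathrm{Mid}$ terminates with $x=c_j$. Multiplying the three probabilities gives the bound. ∎

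## 5 Undecidability of Almost-Sure Verification

Unrestricted programs can count along an orbit. The translations pass this ability on to coherent programs.

**Theorem 11.** Fix a polyadic or branching signature.

1. It is undecidable whether a coherent program satisfies $\mathrm{halt}_n\to0$, even under the promise that otherwise $\liminf_n\mathrm{halt}_n\ge0.99$.
2. For some coherent program, $\mathrm{halt}_n$ does not converge.
3. If the signature is polyadic, almost-sure verification of coherent programs is $\Pi^0_3$-complete.

*Proof.* In the polyadic case, write $f(x)$ for $x\circ x$, which is a uniform map. To *translate* a program, apply Theorem 4, or Theorem 9 with $\varepsilon=0.01$.

(1) Given a two-counter machine, let $P$ simulate it using the $f$-orbit of $\hat x$, and block on overflow. If the machine halts, then $\mathrm{halt}_n(P)\to1$ by Lemma 1. Otherwise $P$ never terminates. Its translation has $\liminf_n\mathrm{halt}_n\ge0.99$ in the first case and $\mathrm{halt}_n\to0$ in the second. For branching signatures, the second case uses the last sentence of Theorem 9.

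(2) Let $\mathrm{Osc}$ terminate exactly when the $f$-orbit of $\hat x$ has size $\rho\ge2$ and $\lfloor\log_2\log_2\rho\rfloor$ is even. For $n=2^{3\cdot2^j}$, Lemma 1 gives $\lfloor\log_2\log_2\rho\rfloor=j$ whp. So $\mathrm{halt}_n(\mathrm{Osc})$ has subsequences tending to $0$ and to $1$. Translate $\mathrm{Osc}$.

(3) The numbers $\mathrm{fail}_n$ are computable rationals, so convergence to $0$ is a $\Pi^0_3$ condition. For hardness, we use the $\Pi^0_3$-complete question whether all sets in a uniformly enumerable family $W_1,W_2,\dots$ are finite.

Take a machine that lists the pairs $(i,w)$ with $w\in W_i$, without repetition and at most one per step. Put $q(n)=1/i$ if it lists a pair $(i,w)$ at step $\lfloor\log_2n\rfloor$, and $q(n)=0$ otherwise. Then $q(n)\to0$ exactly when every $W_i$ is finite, and $q(n)$ is computable in space $O(\log n)$.

Let $P$ number the universe as in Corollary 5, and terminate exactly when the number of $\hat x$ is at most $q(n)n$. The numbering is independent of $\hat x$, so $\mathrm{halt}_n(P)=q(n)+o(1)$. Translate $P$. ∎

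## 6 Almost-Sure Verification with One Unary Function

With a single symbol $f$, a coherent program cannot fork a pointer into two independent ones. Its pointers can only merge, so it learns only boundedly many new equalities. We use this to describe failure arithmetically. The three lemmas of this section are proved in Appendix C.

Fix a coherent program $P$ with $k$ variables, and a postcondition $\varphi$. In a finite model, let $M_0$ be the set of elements reachable from the initial values, and put $N=|M_0|$. The model is *long* if every cycle in $M_0$ has length at least $k$.

### 6.1 Flattening Coherent Programs

A *pattern* is an expression $u_0v_1^*u_1\cdots v_m^*u_m$, where the $u_j$ and $v_j$ are words of assignments and assumes. It is *affine* if, at each position, each variable holds a term $f^{A+bi}(\hat x)$ of the following form:

- $\hat x$ and $b\in\mathbb N$ depend only on the position and the variable;
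- $A$ is an affine function of the iteration counts of the earlier loops;
- $i$ counts the completed iterations of the current loop, and is $0$ outside loops.

**Lemma 12.** One can compute a constant $C$ and finitely many affine patterns, consisting of executions of $P$, such that every terminating run on a long model belongs to one of the patterns and has length at most $CN$.

### 6.2 Shapes and Lengths

Call a model *generic* if, in the graph of $f$ on $M_0$, the initial values are distinct and have in-degree $0$, and no in-degree exceeds $2$. There are then $k$ sources and $k$ vertices of in-degree $2$. These $2k$ vertices cut the graph into $2k$ paths.

Replacing each path by one edge gives the *shape* of the model, in which sources are labelled by variables. The shape and the vector $\ell\in\mathbb Z_{\ge1}^{2k}$ of path lengths determine $M_0$ up to isomorphism. We have $N=|\ell|$, the sum of the coordinates. The cycle lengths are sums of pairwise disjoint sets of coordinates.

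**Lemma 13.** There are finitely many shapes, and $\mathcal M_n$ is generic and long whp. For each shape and Presburger-definable set $X$, the probability of having that shape with $\ell\in X$ tends to a limit $\delta(X)$, computable to any precision. Moreover:

- $\delta(X)=0$ if $X$ lies within bounded distance of finitely many hyperplanes;
- $\delta(X)>0$ if $X$ is the intersection of a residue class of vectors with a nonempty open polyhedral cone in the positive orthant;
- $\delta(\{\ell:B\min_e\ell_e\le|\ell|\})\to0$ as $B\to\infty$.

**Lemma 14.** For each shape, one can compute a constant $C'$, a Presburger formula $\Phi(\ell,y_1,\dots,y_q)$, and cycle lengths $\lambda_1(\ell),\dots,\lambda_q(\ell)$, possibly repeated, with the following properties. The formula implies $\ell_e\ge1$ and $|y_j|\le C'|\ell|$. On a long generic model of this shape, $P$ terminates with $\varphi$ false if and only if
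$$\exists m\in\mathbb Z^q\quad\Phi\big(\ell,\ m_1\lambda_1(\ell),\dots,m_q\lambda_q(\ell)\big).$$

### 6.3 Deciding Almost-Sure Correctness

We use the theorem of Bel'tyukov [3] and Lipshitz [15] that the existential theory of $(\mathbb Z,0,1,+,<,\mid)$ is decidable.

**Theorem 15.** Over the linear signature, $\mathrm{fail}_n(P,\varphi)$ converges for every coherent $P$ and postcondition $\varphi$. From $P$ and $\varphi$, one can compute the limit to any precision and decide whether it is $0$.

*Proof.* It suffices to treat one shape. For fixed $m$, the set $X_m=\{\ell:\Phi(\ell,m_1\lambda_1,\dots,m_q\lambda_q)\}$ is Presburger-definable. So is $X^B=\bigcup_{\|m\|_\infty\le B}X_m$.

If $\ell$ belongs to some $X_m$ but not to $X^B$, then $B\min_e\ell_e\le C'|\ell|$. By Lemma 13, this event has a computable limiting probability that tends to $0$ as $B$ grows. Hence the failure probability within this shape converges to $\sup_B\delta(X^B)$, and this number is computable. It is positive exactly when $\delta(X_m)>0$ for some $m$.

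To decide this, eliminate quantifiers from $\Phi$ and treat each disjunct of a disjunctive normal form separately. A disjunct consists of congruences modulo some $D$ and inequalities $L_i(\ell,y)\ge c_i$, with $L_i$ homogeneous linear. Substituting $y_j=m_j\lambda_j(\ell)$ gives linear forms $L_{i,m}(\ell)$. By Lemma 13, the disjunct has positive limiting probability for $m$ exactly when there is an index set $I$ such that:

- (a) the congruences have a solution $\ell$;
- (b) for $i\in I$, the form $L_{i,m}$ is identically zero and $c_i\le0$;
- (c) some positive integer vector $\ell$ has $L_{i,m}(\ell)>0$ for all $i\notin I$.

Condition (a) depends only on the residues $r_j$ of the $m_j$ modulo $D$. Enumerate the residue vectors satisfying (a), and the sets $I$ with $c_i\le0$ for all $i\in I$. For each choice, we express the remaining conditions in the unknowns $\ell\ge1$ and $y_j=m_j\lambda_j(\ell)$.

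The existence of $m_j\equiv r_j\pmod D$ with $y_j=m_j\lambda_j$ is the divisibility $D\lambda_j\mid y_j-r_j\lambda_j$. Condition (c) is $L_i(\ell,y)>0$ for $i\notin I$.

For (b), write $L_i=\sum_e\alpha_e\ell_e+\sum_j\beta_jy_j$. If path $e$ lies on no cycle, the coefficient of $\ell_e$ in $L_{i,m}$ is $\alpha_e$. If it lies on a cycle of length $\lambda$, the coefficient is $\alpha_e+\sum_j\beta_jm_j$, summed over the indices $j$ belonging to that cycle. This vanishes exactly when $\alpha_e\lambda+\sum_j\beta_jy_j=0$, summed over the same indices. That equation is linear in $\ell$ and $y$.

We obtain finitely many existential sentences with addition and divisibility, and these can be decided. ∎

**Corollary 16.** Over the linear signature, $\limsup_n\mathrm{err}_n(\mathrm{Osc},P')\ge1/2$ for every coherent $P'$.

*Proof.* The sequence $\mathrm{halt}_n(P')$ has a limit $p$, while $\mathrm{halt}_n(\mathrm{Osc})$ has subsequences tending to $0$ and to $1$. So the upper limit of the error is at least $\max(p,1-p)$. ∎

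## 7 Related Work

Coherence and its decidability theorem are due to Mathur, Madhusudan and Viswanathan [17]. Govind, Shoham and Gurfinkel [8] showed that the original automaton handles only unary functions, and proved decidability for all arities. Later work treats axioms [18], synthesis [14] and regular sets of formulas [19]. These papers concern correctness on all models of a class. We know of no earlier study of coherent programs on random models. Condition (S1) is Paterson's condition for liberal schemas [20].

Our notion of agreement follows the almost-everywhere equivalence of logics of Hella, Kolaitis and Luosto [12]. They also capture complexity classes by ordering almost all structures. The characterizations of LOGSPACE and PTIME by unrestricted read-only programs on ordered data are classical [6, 11, 13]. What Corollary 5 adds is that coherent programs suffice. Fingerprinting and combining short generators into a long one are standard ideas. Gulwani and Necula [10] use random interpretations of uninterpreted functions for program analysis.

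First-order logic has a convergence law for random unary functions [16]. With a binary function, convergence and almost-sure decidability both fail [5]. For coherent programs the boundary lies between one unary function and two. The counting arguments of Section 5 are familiar for unrestricted formalisms; see [5] and Tyszkiewicz [21]. The translations make them apply to a class whose ordinary verification problem is decidable.

Bozga and Iosif [4] connected flat list programs with addition and divisibility, and Lemma 14 is in that spirit. Section 6 adds the flattening of coherent programs and the test for positive limiting probability. The limiting density behind Lemma 13 belongs to the classical theory of random mappings [2].

## 8 Conclusions

On random data models, the cost of coherence depends on the signature. It vanishes with a non-unary function. With several unary functions, the worst-case error decays exponentially in the number of variables. With one unary function, no number of variables removes it, and this is exactly the case in which almost-sure verification is decidable.

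We have not treated recursive programs over unary signatures. Relation symbols also need a separate analysis, because their encoding by functions in [17] does not preserve the uniform distribution. One unary function with one random predicate is a natural next case.

## Appendix A: Proof of Lemma 3

With probability $1-O(1/n)$, the $\hat a_j$ are distinct. Given this, two distinct elements share a stamp with probability $n^{-3}$. So all stamps are distinct with probability $1-O(1/n)$.

For the second requirement, condition on the $\hat b_i$ being distinct, and reveal the three columns $v\mapsto v\circ\hat b_i$ of the table. They are independent uniform maps. Let $C_i$ be the cycle reached from $\hat p_i$ under the $i$-th map, and let $\lambda_i=|C_i|$. The $C_i$ are independent of each other and of the $\hat b_j$. Each contains a given element with probability at most $3/\sqrt n$. By Lemma 1 and Markov's inequality, with probability $1-O(n^{-0.01})$:

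- each $\lambda_i\ge n^{0.49}$, and their pairwise greatest common divisors are at most $n^{0.01}$;
- no $\hat b_j$ lies in $C_2\cup C_3$, and $|C_2\cap C_3|\le n^{0.01}$.

The values of $(\pi_1^t,\pi_2^t,\pi_3^t)$ eventually cycle through $L=\mathrm{lcm}(\lambda_1,\lambda_2,\lambda_3)\ge\lambda_1\lambda_2\lambda_3n^{-0.03}$ distinct triples. So for each $z\in C_3$, there are $L/\lambda_3\ge n^{0.95}$ pairs $(x,y)$ such that $(x,y,z)$ recurs forever. Let $B_z$ be the set of products $x\circ y$ of these pairs.

Reveal the columns indexed by $C_2$, none of which has been seen yet. A union bound over sets of size $\lfloor n^{0.9}\rfloor$ gives
$$\Pr[\,|B_z|\le n^{0.9}\,]\le n^{\,n^{0.9}-0.1\,n^{0.95}},$$
which remains negligible after summing over $z$.

For large $n$, there are therefore at least $n^{1.3}$ cells $(v,z)$ with $z\in C_3\setminus C_2$ and $v\in B_z$. They are still unrevealed, and each of their entries is the value of infinitely many $\omega^t$. They miss some element with probability at most $ne^{-n^{0.3}}$. ∎

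## Appendix B: Proofs from Section 4

### B.1 Proof of Lemma 6

For a set $S$ with $|S|\ge(1-\frac1{2r})n$, let $E_S$ be the event that $S$ is closed and strongly connected. These events are disjoint, and by the Fact one of them holds whp. The event $E_S$ depends only on entries whose argument is in $S$. Given $E_S$, all other entries and all initial values are independent and uniform. Each falls outside $S$ with probability at most $1/(2r)$.

If the search stops early, pad it with independent uniform draws. The first $k+rK$ draws are then independent and uniform, so they are distinct whp. If the fringe has more than $K$ elements, more than $K$ of these draws fall outside $S$. The expected number is at most $k/(2r)+K/2\le3K/4$, so Chernoff's bound gives probability at most $e^{-K/36}$.

The first $m$ points of a seed's orbit are distinct and outside $S$ with probability at most $4^{-m}$. By Lemma 1, the orbit therefore enters $S$ whp, and its cycle then lies in $S$. ∎

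### B.2 Proof of Lemma 8

*No early stop.* Whp every element has at most $\ln n$ preimages under $f$. Fix such an $f$ and fix $\hat q$. By symmetry, $g^{t-1}(\hat q')$ is uniform. So the equality tested in round $t$ holds with probability at most $(\ln n)^J/n$. Sum over $t\le n^{2/3}$.

*Eventual stop.* Let $C$ be the $f$-cycle reached from $\hat q$, let $\lambda=|C|$, and put $W=\{v:f^J(v)\in C\}$. We first show that $|W|\ge J\lambda$ whp.

Reveal $f$ on the orbit $O$ of $\hat q$. Put $W_0=C$ and $W_{j+1}=\{v\notin O:f(v)\in W_j\}$. The sets $W_0,\dots,W_J$ are disjoint subsets of $W$. Given $W_0,\dots,W_j$, the values $f(v)$ for $v\notin O\cup W_1\cup\dots\cup W_j$ are independent and uniform outside $W_0\cup\dots\cup W_{j-1}$. As long as these sets have size $o(n)$, the number $|W_{j+1}|$ is binomial with mean $(1+o(1))|W_j|$. Since $J$ is fixed and $n^{0.49}\le\lambda\le|O|\le n^{0.51}$ whp, Chebyshev's inequality gives $|W_j|=(1+o(1))\lambda$ whp for all $j\le J$. This proves the claim.

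Let $\lambda'$ be the length of the $g$-cycle reached from $\hat q'$, and put $\gamma=\gcd(\lambda,\lambda')$. By Lemma 1, with probability at least $1-7/D$ we have $\lambda,\lambda'\ge\sqrt n/D$ and $\gamma\le D$.

Index the two cycles modulo $\lambda$ and $\lambda'$, so that $f^t(\hat q)=c_t$ and $g^{t-1}(\hat q')=c'_t$ for all large $t$. If $f^J(v)=c_i$, say that $v$ has *phase* $i\bmod\gamma$. Suppose some $c'_j$ lies in $W$ and has phase $j\bmod\gamma$. Then the Chinese remainder theorem gives arbitrarily large $t$ at which the tested equality holds, so the clock stops.

Some phase is shared by at least $|W|/\gamma$ elements of $W$, and $\lambda'/\gamma$ indices $j$ have that residue. Given $f$, $\hat q$ and $\lambda'$, the sequence $(c'_j)$ is a uniform sequence of distinct elements. The probability that all these indices miss all these elements is at most
$$\exp\left(-\frac{|W|\lambda'}{\gamma^2n}\right)\le e^{-J/D^4}=e^{-D}\le\frac1D.\qquad∎$$

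## Appendix C: Proofs from Section 6

### C.1 Proof of Lemma 12

Consider a terminating run on a long model. For a prefix $\sigma$, let $G(\sigma)$ be the graph whose vertices are the $\cong_\sigma$-classes of computed terms. It has an edge $[\theta]\to[f(\theta)]$ whenever $f(\theta)$ has been computed. Out-degrees are at most one. A vertex is *held* if some variable holds one of its terms. An equality assume is *new* if its sides are in different vertices.

Attaching a separate infinite path to each sink of $G(\sigma)$ gives a model of the equalities of $\sigma$. Hence, if $[\theta]$ is a sink, $f(\theta)$ is congruent to no computed term. A step $x:=f(z)$ therefore does one of two things. It extends a sink by one new vertex, or it follows an existing edge, whose target is already held by memoizing.

*There are fewer than $k^2$ new equalities.* We maintain integers $\eta(\hat x)$, and give $f^i(\hat x)$ the *height* $\eta(\hat x)+i$, so that both sides of every assumed equality have the same height. Congruent terms then have the same height, and edges raise height by one. Each component is thus a tree directed towards a unique sink.

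A new equality between different components is accommodated by shifting the heights in one of them. It merges the two components, so this happens at most $k-1$ times.

Consider a new equality within one component. By early assumes, every vertex on the paths from its two sides to the sink is held. The lengths $d,d'$ of these paths are therefore less than $k$. The common value $v$ of the two sides satisfies $f^d(v)=f^{d'}(v)$. Since the model is long, $d=d'$, and the heights remain valid. Call such an equality a *fold*.

Let $\Psi$ be the number of held vertices minus the number of pairs (component, height) that they occupy. Then $0\le\Psi\le k-1$. Assignments do not increase $\Psi$, because a new sink occupies a new pair, and dropping a vertex vacates at most one pair. A fold decreases $\Psi$. So there are at most $k-1$ folds in any stretch without a merge. The total number of new equalities is at most $(k-1)+k(k-1)<k^2$.

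*Between new equalities the run is ultimately periodic.* The *view* of $\sigma$ consists of the program point and the subgraph of $G(\sigma)$ on the held vertices, labelled by variables. The number of views has a computable bound. Unless the next step is a new equality, the view determines that step and the next view. For assignments this was shown above. For tests, the equality branch is taken exactly when the two variables share a vertex.

Cut the run after each new equality, giving at most $k^2$ pieces. No view repeats in the last piece, since it reaches the exit. Every other piece has bounded length or has the form $uv^tu'a$. Here $u$ and $v$ have bounded length, $v$ labels a cycle of views, $u'$ is a proper prefix of $v$, and $a$ is a new equality.

The word $v$ acts by a substitution $x\mapsto f^{e_x}(\kappa(x))$, for some map $\kappa:V\to V$. Replacing $v$ by $v^{k!}$ makes $\kappa$ idempotent. After $i+1$ copies of $v$, the variable $x$ then holds $f^{e_x+ie_{\kappa(x)}}$ applied to the original term of $\kappa(x)$. Move one copy of $v$ into $u$. Pieces too short for these changes have bounded length. The resulting pattern is affine.

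For our finite family, take all patterns within these bounds whose loops have idempotent $\kappa$ and are preceded by a copy of themselves. We keep those that follow entry-to-exit paths of $P$, with each loop a cycle of the control-flow graph.

*The length bound.* In a piece $uv^tu'a$, the final test compares elements $f^{A+bi}(c)$ and $f^{A'+b'i}(c')$ at iteration $i$, for initial values $c,c'$. It fails for $i<t$ and succeeds for $i=t$. Thus $c$ and $c'$ lead to the same cycle, of length $\lambda\le N$. For $i\ge N$, each side is constant or lies on that cycle, so the outcome has period $\lambda$. Hence $t<2N$. ∎

### C.2 Proof of Lemma 13

Add the sources one at a time. The $(j+1)$-st either starts a new component or joins one of the $2j$ existing paths. So there are $1\cdot3\cdots(2k-1)$ shapes.

A structure generated by its constants has no nontrivial automorphism. A given shape and length vector, with $N=|\ell|$, therefore have probability
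$$\frac{n(n-1)\cdots(n-N+1)}{n^{N+k}}=n^{-k}\prod_{i<N}(1-i/n).$$
For $\ell=\sqrt n\,x$, this is $(1+o(1))\,n^{-k}e^{-|x|^2/2}$, uniformly for bounded $x$. Here $|x|$ is the sum of the coordinates. These are Riemann-sum weights for the measure $\mu$ with density $e^{-|x|^2/2}$ on $\mathbb R_{>0}^{2k}$. Its total mass is
$$\int_0^\infty\frac{y^{2k-1}}{(2k-1)!}\,e^{-y^2/2}\,dy=\frac1{1\cdot3\cdots(2k-1)}.$$
The masses of all shapes sum to $1$. Hence the model is generic whp, and no probability escapes to infinity after rescaling.

It follows that an open polyhedral cone $K$, intersected with one residue class modulo $D$, has limiting probability $D^{-2k}\mu(K)$. A bounded neighbourhood of a hyperplane has limiting probability $0$. In particular, the model is long whp.

By quantifier elimination, a Presburger set is effectively a finite disjoint union of such intersections, up to finitely many such neighbourhoods. The numbers $\mu(K)$ can be computed by numerical integration. Finally, the cones $\{x:B\min_ex_e\le|x|\}$ decrease to the empty subset of $\mathbb R^{2k}_{>0}$, so their measures tend to $0$. ∎

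### C.3 Proof of Lemma 14

Put $\neg\varphi$ in disjunctive normal form, and append each disjunct, as a word of assumes, to each pattern of Lemma 12. On a long model, $P$ fails exactly when one of the resulting patterns has iteration counts $t_j\le CN$ for which all its assumes hold.

Each assume contributes a condition
$$\forall i<t:\quad f^{E}(c)\bowtie f^{E'}(c'),\qquad E=A+bi,\quad E'=A'+b'i.$$
Here $\bowtie$ is $=$ or $\ne$, and $c,c'$ are initial values. The bound $t$ is an iteration count, or $1$ for an assume outside the loops.

If $c$ and $c'$ lie in different components, the two sides are never equal. Otherwise, define the following quantities, all of which are linear in $\ell$ once the shape is fixed:

- $\lambda$, the length of their common cycle;
- $d$ and $d'$, their distances to that cycle;
- $s$, the distance along the cycle from the entry point of $c$ to that of $c'$;
- $w$, the number of non-cyclic elements common to their orbits.

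Put $R(i)=(E-d)-(E'-d')-s$. Then $f^E(c)=f^{E'}(c')$ holds exactly when
$$0<d-E=d'-E'\le w,\qquad\text{or}\qquad E\ge d,\ \ E'\ge d',\ \ \lambda\mid R(i).$$
Only the divisibility lies outside Presburger arithmetic.

The set of $i\ge0$ with $E\ge d$ and $E'\ge d'$ is either empty or a ray $i\ge i_0$. Its starting point is Presburger-definable and satisfies $i_0\le N$. On the ray the outcome has period $\lambda$, so it suffices to check the indices $i<t$ with $i<i_0+\lambda$.

Introduce a variable $y$, which will range over multiples of $\lambda$, and require $y\le R(i_0)<y+\lambda$. For $i_0\le i<i_0+\lambda$ we have $|R(i)-y|\le(1+|b-b'|)\lambda$. So $\lambda\mid R(i)$ is equivalent to the finite disjunction
$$\bigvee_{|j|\le1+|b-b'|}R(i)-y=j\lambda.$$
If the ray is empty, require $y=0$.

Let $\Phi$ require $\ell\ge1$ and take the disjunction of these conditions over all patterns. In each disjunct, quantify the iteration counts existentially, and set the variables $y$ of the other patterns to $0$. The iteration counts and $i_0$ are $O(N)$, so $|y|\le C'N$ for a computable $C'$. ∎

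## References

1. L. Addario-Berry, B. Balle, G. Perarnau. Diameter and stationary distribution of random $r$-out digraphs. *Electron. J. Combin.* 27, 2020. arXiv:1504.06840.
2. D. Aldous, J. Pitman. Brownian bridge asymptotics for random mappings. *Random Structures & Algorithms* 5, 1994.
3. A. P. Bel'tyukov. Decidability of the universal theory of natural numbers with addition and divisibility. *Zap. Nauchn. Sem. LOMI* 60, 1976.
4. M. Bozga, R. Iosif. On flat programs with lists. *VMCAI*, 2007.
5. K. J. Compton, C. W. Henson, S. Shelah. Nonconvergence, undecidability, and intractability in asymptotic problems. *Ann. Pure Appl. Logic* 36, 1987.
6. S. A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *J. ACM* 18, 1971.
7. R. Fagin. Probabilities on finite models. *J. Symbolic Logic* 41, 1976.
8. H. Govind V K, S. Shoham, A. Gurfinkel. Logical characterization of coherent uninterpreted programs. *FMCAD*, 2021. arXiv:2107.12902.
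9. A. A. Grusho. Limit distributions of certain characteristics of random automaton graphs. *Math. Notes* 14, 1973.
10. S. Gulwani, G. C. Necula. Global value numbering using random interpretation. *POPL*, 2004.
11. Y. Gurevich. Algebras of feasible functions. *FOCS*, 1983.
12. L. Hella, P. G. Kolaitis, K. Luosto. Almost everywhere equivalence of logics in finite model theory. *Bull. Symbolic Logic* 2, 1996.
13. N. D. Jones. LOGSPACE and PTIME characterized by programming languages. *Theoret. Comput. Sci.* 228, 1999.
14. P. Krogmeier, U. Mathur, A. Murali, P. Madhusudan, M. Viswanathan. Decidable synthesis of programs with uninterpreted functions. *CAV*, 2020. arXiv:1910.09744.
15. L. Lipshitz. The Diophantine problem for addition and divisibility. *Trans. Amer. Math. Soc.* 235, 1978.
16. J. F. Lynch. Probabilities of first-order sentences about unary functions. *Trans. Amer. Math. Soc.* 287, 1985.
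17. U. Mathur, P. Madhusudan, M. Viswanathan. Decidable verification of uninterpreted programs. *Proc. ACM Program. Lang.* 3 (POPL), Article 46, 2019. arXiv:1811.00192.
18. U. Mathur, P. Madhusudan, M. Viswanathan. What's decidable about program verification modulo axioms? *TACAS*, 2020. arXiv:1910.10889.
19. U. Mathur, D. Mestel, M. Viswanathan. The decision problem for regular first-order theories. *POPL*, 2025. arXiv:2410.17185.
20. M. S. Paterson. *Equivalence Problems in a Model of Computation.* PhD thesis, University of Cambridge, 1967.
21. J. Tyszkiewicz. On asymptotic probabilities in logics that capture DSPACE(log n) in presence of ordering. *TAPSOFT*, 1993.
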